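# Descents and Positions: Two Tight Regret Trade-offs for the Stochastic One-Sided Full-Information Bandit

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the stochastic one-sided full-information bandit, playing arm $i$ reveals the rewards of arms $i,\dots,K$. The algorithm ELIM of Zhao and Chen has regret $O(\sqrt{T\ln(KT)})$. It never returns to a lower arm, and its regret depends on the position of the best arm. We determine, up to universal constants, how far it can be improved in both respects.

First, we find the best regret that can be guaranteed at all times $t\le T$ with $M$ returns to a lower arm. ELIM is optimal for $M=0$. For fixed $K$ and $M$, the factor $\ln T$ drops to $\ln\ln T$ exactly at $M=K-1$.

Second, we characterize all achievable position-dependent regret bounds by one explicit inequality per arm. As a consequence, regret $O(\sqrt T f(1/\varepsilon))$ against every $\varepsilon$-quantile is achievable if and only if $\sum_m 1/(mf(m))<\infty$. This rules out the full-information rate $f(m)=\sqrt{\ln m}$, and even its square.

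## 1 Introduction

A stochastic bandit algorithm chooses repeatedly among $K$ arms with unknown reward distributions. Its regret is the expected reward it loses against the best arm. In the *one-sided full-information bandit* [3, 20], the arms are ordered, and a play also reveals the rewards of all higher arms. The standard example is a second-price auction, where the bids above the reserve price determine the revenue of every higher reserve.

Zhao and Chen [20] analyze ELIM, which plays the lowest arm that has not been eliminated. Their proof gives regret at most $4\sqrt{2t\ln(KT^2)}+3$ at every time $t\le T$. Their lower bound, $\Omega(\sqrt{T\ln K})$, comes from full information and does not use the order of the arms. Two features of ELIM do use the order. It makes no *descent*, meaning a move to a lower arm, so a seller who runs it never cuts the reserve. Also, its regret is at most $2$ when arm $1$ is best. We show that each feature forces the factor $\ln T$, and we find the whole trade-off behind each.

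**Descents.** Let $\rho(K,M,T)$ be the infimum of those $\rho$ for which some algorithm has, on every instance, at most $M$ expected descents and regret at most $\rho\sqrt t$ for all $t\le T$. Theorems 1 and 4 show that for $K\ge2$, $T\ge\ln K$ and real $M\ge0$,

$$\rho(K,M,T)=\Theta\Big(\sqrt{\ln(K+\Lambda)}+\theta\sqrt\Lambda\Big),\qquad \Lambda=\frac{\ln T}{M+1},\quad \theta=\Big(1-\frac M{K-1}\Big)^+.\tag{1}$$

At $M=0$ this is the bound of ELIM. For fixed $K$, regret $O(\sqrt t)$ needs $\Omega(\ln T)$ descents, which is the order of the number of restarts in the doubling trick.

**Positions.** Suppose we want regret at most $b_j\sqrt T$ whenever arm $j$ is best. Theorems 2 and 3 show that, up to a universal factor in $b$, this is possible if and only if every $j$ satisfies

$$b_j\ \ge\ \sum_{i\ne j}e^{-b_i^2}\ +\ \max_{j>i_1>\dots>i_m}\ \sum_{r=1}^m\frac1{r\,(b_j+b_{i_r})}.\tag{2}$$

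The maximum is over sequences of any length $m\ge0$, and arms with the trivial budget $b_i\ge\sqrt T$ are ignored. The first term is also present under full information. The harmonic sum is the price of one-sided feedback. For example, $b_j=3\sqrt{\ln(j+1)}$ satisfies (2), but no constant multiple of the reversed sequence does so for all $K$ and $T$.

### 1.1 Related Work

**Bandits with graph feedback:** One-sided feedback is a feedback graph in the sense of Mannor and Shamir [16]. Stochastic rewards on general graphs are treated in [7, 15], and switching costs on graphs in [4]. These works do not address either of our trade-offs.

**Restricted movement:** Chen [6] studies monotone arm sequences with bandit feedback on a continuum. Simchi-Levi and Xu [18] find phase transitions in the number of switches when the horizon is known. Besson and Kaufmann [2] analyze doubling tricks. Our first algorithm uses a radius in the style of MOSS [1] and a delayed second test, as in double explore-then-commit [12]. The $\ln\ln T$ term in (1) is an iterated-logarithm effect of the kind found by Farrell [9].

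**Unequal regret bounds:** With full information, arm $i$ can be given regret $O(\sqrt{T(1+\ln(1/\pi_i))})$ for any prior $\pi$ [10, 17]. Trade-offs for a favored expert appear in [8, 13]. The closest work is by Lattimore [14], who shows that the frontier for ordinary bandits is essentially $b_j\ge\sum_{i\ne j}1/b_i$. We borrow his shifted indices with arm-dependent radii, and the instances in Lemma 6. The proof of Lemma 5 is a form of chaining [19] along monotone paths.

**Quantile regret:** With full information, regret $O(\sqrt{T(1+\ln(1/\varepsilon))})$ against all $\varepsilon$-quantiles is possible at once [5, 17]. With bandit feedback, one cannot adapt to the number of good arms for free [11, 21]. Corollary 2 gives the price under one-sided feedback.

## 2 Model

**Definition 1 (One-sided full-information bandit).** An instance is a distribution $\nu$ on $[0,1]^K$ with means $\mu_1,\dots,\mu_K$. The vectors $X^{(1)},X^{(2)},\dots$ are independent draws from $\nu$. In round $t$ the player chooses $I_t$ and then sees $X_i^{(t)}$ for all $i\ge I_t$. A *descent* is a time $t<T$ with $I_{t+1}<I_t$.

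**Definition 2 (Regret).** Let $\mu^*=\max_i\mu_i$. The *gap* of arm $i$ is $\mu^*-\mu_i$. The regret at time $t$ is $R(t)=\mathbb E\sum_{s\le t}(\mu^*-\mu_{I_s})$. The regret against arm $j$ is $R_j=\mathbb E\sum_{s\le T}(\mu_j-\mu_{I_s})$.

**Definition 3 (Budgets).** Let $b\in(0,\infty)^K$. Arm $i$ is *relevant* if $b_i<\sqrt T$. We call $b$ *admissible* if (2) holds for every relevant $j$, with only relevant arms on the right side.

*Remark.* Our upper bounds allow correlated arms. Theorems 3 and 4 use only *Bernoulli instances*, whose arms are independent Bernoulli variables, and they hold for randomized algorithms.

We write $x\lesssim y$ if $x\le Cy$ for a universal constant $C$. A family $(A_k)$ of possibly empty sets of arms is *stacked* if, for $k<k'$, every arm of $A_{k'}$ is lower than every arm of $A_k$.

We use two standard facts. The first is the maximal form of Hoeffding's inequality. For running averages $\hat\mu_t$ of i.i.d. $[0,1]$ variables with mean $\mu$, and real $n,v>0$,

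$$\Pr\{\exists t\ge n:\hat\mu_t-\mu>v\}\le e^{-2nv^2},\tag{3}$$

and likewise for $\mu-\hat\mu_t$.

For the second, let $p,p'\in[\frac12-\delta,\frac12+\delta]$ with $\delta\le\frac14$. The $\chi^2$-divergence between the two Bernoulli laws is $(p-p')^2/(p(1-p))\le22\delta^2$. Suppose two Bernoulli instances differ only in one arm, whose means are $p$ and $p'$. If an event $E$ depends on that arm only through its first $n$ rewards, then Cauchy–Schwarz gives

$$\Pr{}'\{E\}^2\le e^{22n\delta^2}\Pr\{E\}.\tag{4}$$

## 3 Algorithms and Regret Analysis

### 3.1 Two Elimination Based Algorithms

The first algorithm suspends an arm on weak evidence. It tests the arm again much later, when a strong test is affordable.

It takes real parameters $n_0,H\ge1$ and runs for at most $n_0e^H$ rounds. Put

$$Q=K(H+2),\quad\lambda_0=12\ln Q,\quad\lambda_1=\lambda_0+H,\quad\bar n=\max(n,n_0),\quad r_\lambda(n)=2\sqrt{\frac{\lambda+\ln(\bar n/n)}n}.$$

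For $i<K$ let $g_i=\max_{k>i}\mu_k-\mu_i$, and let $g_K=0$. Let $\hat g_i(n)$ be the same expression in the empirical means over the first $n$ rounds in which arm $i$ is observed. All higher arms are observed in those rounds too.

**Algorithm 1.** In the *two-test* version all arms start *fresh*. In the *one-test* version they start *recalled*. In each round $t$:

1. Mark as recalled every suspended arm whose recall time is at most $t$.
2. Let $i$ be the lowest fresh or recalled arm, and let $n$ be its number of observations. If $i<K$ and $n\ge1$:
   - if $i$ is fresh and $\hat g_i(n)>2r_{\lambda_0}(n)$, suspend it with recall time $Q^4\bar n$ and repeat step 2;
   - if $i$ is recalled and $\hat g_i(n)>2r_{\lambda_1}(n)$, eliminate it and repeat step 2.
3. Play $i$.

**Theorem 1 (Regret with few descents).** *For all $K\ge2$, $T\ge1$ and $M\ge0$, Algorithm 1 with suitable restarts gives $\rho(K,M,T)\lesssim\sqrt{\ln(K+\Lambda)}+\theta\sqrt\Lambda$. Unless $(K-1)/2<M<K-1$, the resulting algorithm is deterministic and never exceeds $M$ descents.*

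The second algorithm takes an admissible $b$. An irrelevant arm satisfies $R_j\le b_j\sqrt T$ trivially, so we discard these arms and renumber the rest. Call an arm *ordinary* if $b_i>1/2$ and *special* otherwise. Since $e^{-1/4}>1/2$, (2) allows at most one special arm, which we denote by $s$. Put $w_t=(T/t)^{3/4}$ and

$$(u_i,l_i)=(b_i^{-1/2},\,4b_i)\ \text{ for ordinary }i,\qquad(u_s,l_s)=\big(\sqrt{2\ln(1/b_s)},\,\sqrt{b_s}\big).$$

Let $\hat\mu_{i,t}$ be the average of $X_i^{(1)},\dots,X_i^{(t)}$. For a constant $\kappa>0$ define

$$U_i(t)=\sqrt T\hat\mu_{i,t}-\kappa b_i+u_iw_t,\qquad L_i(t)=\max_{t'\le t}\big(\sqrt T\hat\mu_{i,t'}-\kappa b_i-l_iw_{t'}\big).$$

**Algorithm 2.** Play $I_1=1$. After round $t$, let $I_{t+1}$ be the lowest $i\ge I_t$ such that $U_i(t)\ge L_k(t)$ for all $k>i$.

This algorithm makes no descent, so every average it uses has been observed.

**Theorem 2 (Position-dependent regret).** *There is a universal $\kappa$ such that, for every admissible $b$, Algorithm 2 has $R_j\lesssim b_j\sqrt T$ for every arm $j$ and every instance.*

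### 3.2 Proof of Theorem 1

We first analyze one run of Algorithm 1. Since $I_t$ is chosen before $X^{(t)}$ is drawn, the vectors from the rounds in which a given arm is observed are i.i.d. We extend each such sequence with fresh draws. Let $Y\ge0$ be the least number such that $|\hat g_i(n)-g_i|\le r_Y(n)$ for all $i<K$ and $n\le n_0e^H$.

**Lemma 1.** *$\Pr\{Y>y\}\le Q^3e^{-y}$ for $y\ge0$. Hence $\mathbb EY\lesssim\ln Q$ and $\mathbb E[e^{Y/2};Y>\lambda]\le2Q^3e^{-\lambda/2}$.*

The proof is a union bound, given in Appendix A.

**Lemma 2.** *Let $t\le n_0e^H$ and $\bar t=\max(t,n_0)$. The one-test version makes no descent and has $R(t)\lesssim\sqrt{\lambda_1\bar t}$. The two-test version makes at most $K-1$ descents and has $R(t)\lesssim\sqrt{\lambda_0\bar t}$.*

*Proof.* A descent requires a suspended arm to be recalled. This happens at most once for each $i<K$, and never in the one-test version.

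Telescoping $\max_{k'\ge k}\mu_{k'}$ over $k$ gives

$$\mu^*-\mu_i=g_i^++\sum_{k<i}(-g_k)^+.$$

So we may charge $g_i^+$ for each play of arm $i$, and $(-g_k)^+$ for each round in which arm $k$ is suspended or eliminated. We use the estimate $\sum_{n\le t}r_\lambda(n)\lesssim\sqrt{(\lambda+1)\bar t}$ throughout.

*Plays of an arm in its initial state.* Let $\lambda$ be the threshold parameter of that state. If arm $i$ is played in this state in round $n+1$, it was observed in all $n$ earlier rounds. Hence $g_i\le2r_\lambda(n)+r_Y(n)$ for $n\ge1$. These plays cost $\lesssim\sqrt{(\lambda+Y)\bar t}$ in total, which has expectation $\lesssim\sqrt{\lambda\bar t}$.

*Plays after a suspension.* Suppose arm $i$ was suspended after $n$ observations and recalled by time $t$, so that $\bar n\le Q^{-4}t$. A later play, after $n'$ observations, requires $g_i\le2r_{\lambda_1}(n')+r_Y(n')$. Different plays have different $n'$.

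If $Y\le\lambda_0$, the suspension shows that $g_i>r_{\lambda_0}(n)\ge\bar n^{-1/2}$, which forces $n'\le36\lambda_1\bar n$. The arm then costs $\lesssim\lambda_1\sqrt{\bar n}\le\lambda_1Q^{-2}\sqrt t$. Since $K\lambda_1\lesssim Q^2$, the sum over arms is $\lesssim\sqrt t$.

If $Y>\lambda_0$, each arm costs $\lesssim\sqrt{(\lambda_1+Y)\bar t}\lesssim Qe^{Y/2}\sqrt{\bar t}$. By Lemma 1 the expected total is $\lesssim KQ^4e^{-\lambda_0/2}\sqrt{\bar t}\le\sqrt{\bar t}$.

*Wrong removals.* Suppose an arm with $g_k<0$ is removed by the test with parameter $\lambda$ after $n$ observations. Then $|g_k|+2r_\lambda(n)<r_Y(n)$. It follows that $Y>\lambda$ and $\ln(\bar n/n)<Y/3$, so

$$|g_k|\le r_Y(n)\lesssim e^{Y/2}/\sqrt{\bar n}.$$

A suspension covers at most $\min(t,Q^4\bar n)\le Q^2\sqrt{t\bar n}$ of the first $t$ rounds. An elimination covers at most $t\le e^{H/2}\sqrt{t\bar n}$. By Lemma 1 the expected total is

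$$\lesssim KQ^3\big(Q^2e^{-\lambda_0/2}+e^{(H-\lambda_1)/2}\big)\sqrt t\lesssim\sqrt t.\qquad\square$$

*Proof of Theorem 1.* For an integer $J\ge1$ put $H=\max(1,(\ln T)/J)$. Epoch $k\ge0$ consists of the rounds in $(e^{kH},e^{(k+1)H}]$, with round $1$ added to epoch $0$. There are at most $J$ epochs. In epoch $k$, start Algorithm 1 afresh with $n_0=e^{kH}$. The bounds of Lemma 2 for the completed epochs form a geometric series. We obtain two algorithms:

- (A), using one test, has at most $J-1$ descents and $R(t)\lesssim\sqrt{t(\ln K+(\ln T)/J)}$.
- (B), using two tests, has at most $JK-1$ descents and $R(t)\lesssim\sqrt{t\ln(K+(\ln T)/J)}$.

If $M\le(K-1)/2$, then $\theta\ge1/2$. Use (A) with $J=\lfloor M\rfloor+1$, for which $(\ln T)/J\le2\Lambda$.

If $M\ge K-1$, use (B) with $J=\lfloor(M+1)/K\rfloor$, for which $(\ln T)/J\le2K\Lambda$.

Otherwise, run the algorithm for $(K-1)/2$ descents with probability $2\theta$, and the one for $K-1$ descents with probability $1-2\theta$. The expected number of descents is at most $(1-\theta)(K-1)=M$. Since $\ln T\le K\Lambda$, we get $R(t)/\sqrt t\lesssim\theta\sqrt{\ln K+\Lambda}+\sqrt{\ln(K+K\Lambda)}$, as required. $\square$

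### 3.3 Proof of Theorem 2

The main difficulty is that the algorithm selects arms whose averages are too high. Lemma 5 bounds the accumulated error by the budget of the arm where the algorithm currently stands. The shift $\kappa b_i$ then pays for it. No implicit constant in this subsection depends on $\kappa$.

Let $b_{\min}=\min_ib_i$. Admissibility gives

$$\frac1{b_i}\le4b_j\ \text{ for ordinary }i\le j,\qquad\sum_{i\text{ ordinary}}e^{-b_i^2}\le3b_{\min}.\tag{5}$$

The first claim is immediate for ordinary $j$, and for $j=s$ it follows from $b_s\ge1/(b_s+b_i)$. The second follows from (2) at an arm of least budget. Comparison with integrals gives, for $a,y>0$,

$$\frac1T\sum_{t\le T}w_t\le4,\qquad\frac1T\sum_{t\le T}(aw_t-y)^+\le4a^{4/3}y^{-1/3}.\tag{6}$$

Put $\xi_i(t)=\sqrt T(\hat\mu_{i,t}-\mu_i)$ and $\mathcal E_i(a)=\max_{t\le T}(|\xi_i(t)|-aw_t)^+$.

**Lemma 3.** *$\mathbb E\,\mathcal E_i(a)\lesssim a^{-2}e^{-a^2/2}$ for all $a>0$.*

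The proof is in Appendix A. The lemma gives $\mathbb E\,\mathcal E_j(u_j)\lesssim b_j$ for every $j$. With (5), it also shows that $W=\sum_{i\text{ ordinary}}\mathcal E_i(2b_i)$ has $\mathbb EW\lesssim b_{\min}$.

**Lemma 4.** *Let $D_k=\max_{t\le T}(L_k(t)-U_k(t))^+$. If $I_{t+1}=i>j$, then $U_i(t)\ge\min_{t'\le t}U_j(t')-\sum_{k>j}D_k$.*

*Proof.* Arm $j$ was passed after some round $t_0\le t$, so $U_j(t_0)<L_{k_1}(t_0)$ for some $k_1>j$. If $k_1<i$, it was passed after some round $t_1\in[t_0,t]$ because of some $k_2>k_1$. Then

$$L_{k_1}(t_0)\le L_{k_1}(t_1)\le U_{k_1}(t_1)+D_{k_1}<L_{k_2}(t_1)+D_{k_1}.$$

Continue until $k_n\ge i$. Then $L_{k_n}(t_{n-1})\le L_{k_n}(t)\le U_i(t)+D_{k_n}$, by the definition of $D_i$ if $k_n=i$ and by the choice of $i$ otherwise. Combining the inequalities proves the claim. $\square$

For ordinary $i$ let $c_t(i)=(\xi_i(t)-2b_i)^++(u_iw_t-b_i)^+$, and let $c_t(s)=0$.

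**Lemma 5.** *There is a random variable $\Xi\ge0$ with $\mathbb E\Xi\lesssim b_{\min}$ such that, for all $n\le T$ and all sequences of arms $a_1\le\dots\le a_n=j$,*

$$\frac1T\sum_{t\le n}c_t(a_t)\lesssim b_j+\Xi.$$

*Proof.* Let $\beta_j$ be the least budget of an ordinary arm $i\le j$. If there is no such arm, the sum is zero. By (5), $1/\beta_j\le4b_j$. The second part of $c_t(a_t)$ is at most $(\beta_j^{-1/2}w_t-\beta_j)^+$, so by (6) it contributes at most $4/\beta_j\lesssim b_j$. It remains to bound the first part.

*Step 1: reduction to records.* For $k\ge0$ let $O_k$ be the set of ordinary arms with $b_i\le2^k$. Put

$$Z_{i,k}=4^kT^{-1}\max\{t\le T:\xi_i(t)>2^k\},$$

where the maximum of the empty set is $0$. By (3), $\Pr\{Z_{i,k}>z\}\le e^{-2z}$.

Consider the rounds $t\le n$ in which $a_t$ is ordinary and $\xi_{a_t}(t)>2b_{a_t}$. Such a round has *level* $k$ if $2^k<\xi_{a_t}(t)\le2^{k+1}$. In that case $k\ge0$, $a_t\in O_k$ and $2^k\ge\beta_j$. Call the round a *record* if all later such rounds have lower level.

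Charge each round to the first record at or after it, whose level is at least as high. A record $t$ is charged by at most $t$ rounds. So the first part contributes at most

$$2\sum_h2^{-k_h}Z_{j_h,k_h},\tag{7}$$

where $k_1<k_2<\cdots$ and $j\ge j_1\ge j_2\ge\cdots$ are the levels and arms of the records, listed backwards in time.

*Step 2: a potential.* Let $F_k(i)$ be the supremum of $\sum_{k'\ge k}2^{-k'}\ln(1+|A_{k'}|)$ over stacked families with $A_{k'}\subseteq O_{k'}\cap\{1,\dots,i\}$. It is nondecreasing in $i$ and nonincreasing in $k$. We claim that $F_0(j)\lesssim b_j$.

Terms with $2^k<b_j$ occur only if $b_j>1$. The first sum in (2) gives $|A_k|\le1+b_je^{4^k}$, so these terms total at most $2b_j+2\ln(2+b_j)\lesssim b_j$.

Now consider the terms with $2^k\ge b_j$. If $j$ belongs to one of their sets, then $j$ is ordinary, and removing it loses at most $\ln2\le2b_j$. List the remaining arms of these sets as $i_1>i_2>\cdots$, with $i_r\in A_{k(r)}$. The indices $r$ with $k(r)\le k$ form an initial segment of length at least $|A_k|$. Therefore

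$$\sum_k2^{-k}\ln(1+|A_k|)\le\sum_k2^{-k}\sum_{r:k(r)\le k}\frac1r=\sum_r\frac{2^{1-k(r)}}r\le\sum_r\frac4{r(b_j+b_{i_r})}\le4b_j.$$

This proves the claim.

*Step 3: a weighted union bound.* Fix $k$. Label each $i\in O_k$ by a pair $(p,r)$. Here $p=1+\lfloor2^kF_{k+1}(i)\rfloor$, and $r$ is the rank of $i$, from below, among the arms of $O_k$ with the same $p$. The labels are distinct, so $V_k=\max_{i\in O_k}(Z_{i,k}-\ln(pr))^+$ satisfies

$$\Pr\{V_k>z\}\le e^{-2z}\sum_{p,r\ge1}(pr)^{-2}\le3e^{-2z}.$$

Let $i$ have label $(p,r)$ and let $i_0$ have label $(p,1)$. Any family allowed for $F_{k+1}(i_0)$ can be extended by taking $A_k$ to be the arms labeled $(p,2),\dots,(p,r)$. Hence

$$F_k(i)\ge F_{k+1}(i_0)+2^{-k}\ln r\ge F_{k+1}(i)+2^{-k}(\ln r-1).$$

For $i\le j$ we also have $\ln p\le\sqrt{2^kF_0(j)}$. Together these give

$$2^{-k}Z_{i,k}\le F_k(i)-F_{k+1}(i)+2^{-k}+\sqrt{2^{-k}F_0(j)}+2^{-k}V_k.$$

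Insert this into (7). Since $F_{k_h+1}(j_h)\ge F_{k_{h+1}}(j_{h+1})$, the differences sum to at most $F_0(j)$. The next two terms sum to $\lesssim1/\beta_j+\sqrt{F_0(j)/\beta_j}\lesssim b_j$. What remains is at most $\Sigma_j=\sum_{k:2^k\ge\beta_j}2^{-k}V_k$.

If $j=s$, then $\mathbb E\Sigma_s\le3/\beta_s\lesssim b_s=b_{\min}$. If $j$ is ordinary, let $\beta\le b_j$ be the least ordinary budget. Then $\Sigma_j\le2\beta+\Sigma'$, where $\Sigma'=\sum_{k\ge0}2^{-k}(V_k-\beta^2)^+$. By (5), $\mathbb E\Sigma'\le3e^{-2\beta^2}\lesssim b_{\min}$. Take $\Xi=\Sigma_s+\Sigma'$, omitting any undefined term. $\square$

*Proof of Theorem 2.* Fix $j$ and put $\bar b=T^{-1}\mathbb E\sum_{t=1}^{T-1}b_{I_{t+1}}$. Round $1$ costs nothing if $j=1$. Otherwise it costs at most $1\le b_j(b_j+b_1)\le2b_j\sqrt T$. So we may assume $T\ge2$.

For $i=I_{t+1}\ne j$, the selection rule and Lemma 4 give

$$\sqrt T(\mu_j-\mu_i)\le\kappa(b_j-b_i)+\big[\xi_i(t)+u_iw_t\big]+e_t,\qquad e_t=\begin{cases}|\xi_j(t)|+l_jw_t,&i<j,\\ \mathcal E_j(u_j)+\sum_{k>j}D_k,&i>j.\end{cases}$$

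We sum over these $t$, divide by $T$ and take expectations. The first term gives at most $\kappa(b_j-\bar b)$. We check that the others give $\lesssim b_j+\bar b$.

*The term $e_t$ for $i>j$.* We have $\mathbb E\,\mathcal E_j(u_j)\lesssim b_j$. For ordinary $k$, $D_k\le2\mathcal E_k(2b_k)$ because $w_t$ decreases, so these terms sum to at most $2W$. Also $D_s\le\mathcal E_s(l_s)+\mathcal E_s(u_s)$ has expectation $\lesssim1/b_s$. It occurs only when $j<s$, and then $1/b_s\le4b_j$ by (5).

*The term $e_t$ for $i<j$.* If $j$ is ordinary, then $e_t\le6b_jw_t+W$, and (6) applies. If $j=s$, then (5) gives

$$e_t\le8b_i+(|\xi_s(t)|-1/b_s)^++(l_sw_t-1/b_s)^+.$$

The last term contributes at most $4b_s$ by (6). By (3), the middle term contributes at most $\int_{1/b_s}^\infty T^{-1}\sum_{t\ge1}2e^{-2tv^2/T}\,dv\le b_s$.

*The bracket for $i=s$.* It is at most $2u_sw_t+\mathcal E_s(u_s)$. Here $u_s\le\sqrt2\,b_j$, because $e^{-b_j^2}\le b_s$.

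*The bracket for ordinary $i$.* It is at most $3b_i+c_t(i)$. For $t>T/2$ we have $w_t<2$ and $u_i\le3b_i$, so $c_t(i)\le8b_i+W$. For the earlier rounds, Lemma 5 gives

$$\frac1T\sum_{t\le T/2}c_t(I_{t+1})\lesssim b_{I_{n+1}}+\Xi\qquad\text{for every }\lfloor T/2\rfloor\le n<T.$$

Averaging over these values of $n$ bounds the expectation by a constant times $\bar b+b_{\min}$.

Altogether $R_j/\sqrt T\le\kappa(b_j-\bar b)+C(b_j+\bar b)$ for a universal $C$ that does not depend on $\kappa$. Take $\kappa=C$. $\square$

## 4 Lower Bounds

Both lower bounds place the worse arms at the lower positions. Zhao and Chen identified this order as the worst one for their analysis of ELIM. We show that suitable instances of this form are hard for every algorithm.

### 4.1 The Position of the Best Arm

Fix an algorithm whose regret is at most $b_i\sqrt T$ on every Bernoulli instance in which $i$ is a best arm. Lemmas 6–8 refer only to arms with $b_i<\sqrt T/256$, and $j$ is one such arm. Any arm whose mean is not specified has mean $0$.

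**Lemma 6.** *$\sum_{i\ne j}e^{-88b_i^2}\le64b_j$.*

*Proof.* Put $\delta_i=\max(2b_i,1/8)/\sqrt T\le1/4$. In the base instance, $\mu_j=\frac12$ and $\mu_i=\frac12-\delta_i$ for $i\ne j$. Let $p_i$ be the probability that $i$ is played in a uniformly random round.

If $\mu_i$ alone is raised to $\frac12+\delta_i$, the regret guarantee makes this probability at least $\frac12$. By (4), $p_i\ge\frac14e^{-22T\delta_i^2}\ge\frac18e^{-88b_i^2}$. The base instance now gives $b_j\ge\sqrt T\sum_{i\ne j}\delta_ip_i\ge\frac18\sum_{i\ne j}p_i$. $\square$

The next lemma shows that exploration costs at different scales add up.

**Lemma 7.** *Let $(A_k)_{k\in\mathbb Z}$ be a stacked family of arms below $j$, with $b_j+b_i\le4^k\le\sqrt T/32$ for all $i\in A_k$. Then $\sum_k4^{-k}\ln(1+|A_k|)\le1000b_j$.*

*Proof.* We consider only nonempty $A_k$. Put $\delta_k=8\cdot4^k/\sqrt T\le\frac14$. In the base instance, $\mu_j=\frac12$ and the arms of $A_k$ have mean $\frac12-\delta_k$. Let $N_k$ be the number of rounds with $I_t\le\max A_k$. Every arm played in those rounds has gap at least $\delta_k$. Since the $\delta_k$ grow by factors of at least $4$,

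$$\mathbb EN_k\le\frac{b_j\sqrt T}{\delta_k}\le\frac T8,\qquad\frac34\sum_k\delta_k\,\mathbb EN_k\le b_j\sqrt T.\tag{8}$$

Fix $k$ and put $x=\ln(1+|A_k|)/(22\delta_k^2)$, $n=\lfloor\min(x,T/2)\rfloor$ and $E=\{N_k\le n\}$. If one arm $i\in A_k$ is raised to mean $\frac12+\delta_k$, then the gaps of the played arms sum to at least $\delta_kT/2$ on $E$. In that instance $E$ therefore has probability at most $2b_i/(\delta_k\sqrt T)\le\frac14$.

The arms are independent, so we may generate the successive observations of each arm from its own i.i.d. sequence. Then $E$ depends on the arms of $A_k$ only through their first $n$ observations. On these data, the likelihood ratios of the $|A_k|$ alternatives are independent under the base instance. Their uniform mixture thus has $\chi^2$-divergence at most

$$\frac{e^{22n\delta_k^2}-1}{|A_k|}\le1$$

from the base instance, and total variation distance at most $\frac12$.

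So $\Pr\{E\}\le\frac34$ in the base instance, and $\mathbb EN_k\ge(n+1)/4>\frac14\min(x,T/2)$. The first part of (8) forces $\mathbb EN_k\ge x/4$. The second part then bounds the sum in the lemma by $\frac43\cdot88\cdot8\,b_j\le1000b_j$. $\square$

**Lemma 8.** *If $j>i_1>\dots>i_m$ and $x_r=b_j+b_{i_r}$, then $\sum_r1/(rx_r)\le30000b_j$.*

*Proof.* Assume $m\ge1$. For $k\in\mathbb Z$ define

$$S_k=\{r\le m:x_r\le4^k\},\qquad\tau_k=\max\big\{0\le r\le m:|S_k\cap\{1,\dots,r\}|\ge\sqrt r\big\}.$$

The sequence $\tau_k$ is nondecreasing, so the sets $A_k=\{i_r:r\in S_k,\ \tau_{k-1}<r\le\tau_k\}$ are stacked. If $4^k>\sqrt T/32$, then $\tau_{k-1}=m$ and $A_k$ is empty. Thus Lemma 7 applies.

From $\sqrt{\tau_k}\le|A_k|+\tau_{k-1}$ we get

$$\tfrac12\ln(1+\tau_k)\le\ln(1+|A_k|)+\ln(1+\tau_{k-1}).$$

The finite quantity $V=\sum_k4^{-k}\ln(1+\tau_k)$ therefore satisfies $V/2\le1000b_j+V/4$, so $V\le4000b_j$.

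If the $q$-th smallest element of $S_k$ exceeds $\tau_k$, then it exceeds $q^2$. Hence $\sum_{r\in S_k}1/r\le\ln(1+\tau_k)+3$. Let $k_0$ be the least $k$ with $S_k\ne\emptyset$. Lemma 7 applied to a single arm gives $4^{-k_0}\le1500b_j$. Finally $1/x\le3\sum_{k:4^k\ge x}4^{-k}$, so

$$\sum_r\frac1{rx_r}\le3\sum_{k\ge k_0}4^{-k}\sum_{r\in S_k}\frac1r\le3\big(V+4\cdot4^{-k_0}\big)\le30000b_j.\qquad\square$$

**Theorem 3 (Position-dependent lower bound).** *If an algorithm has regret at most $b_i\sqrt T$ on every Bernoulli instance in which $i$ is a best arm, for every $i$, then $256b$ is admissible.*

*Proof.* The relevant arms for $256b$ are those with $b_i<\sqrt T/256$. By Lemmas 6 and 8, the right side of (2) for $256b$ is at most $(64+30000/256)b_j\le256b_j$. $\square$

Theorems 2 and 3 have the following consequences, proved in Appendix B.

**Corollary 1 (Favoring one arm).** *Let $K\ge2$ and $\varepsilon>0$, fix an arm $j$, and put*

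$$x=\frac{\ln j}\varepsilon+\sqrt{\ln(K+1/\varepsilon)}.$$

*An algorithm with regret at most $\varepsilon\sqrt T$ whenever $j$ is best has worst-case regret $\gtrsim\min(T,x\sqrt T)$. Conversely, one algorithm has both $R_j\lesssim\varepsilon\sqrt T$ and $R(T)\lesssim x\sqrt T$ on every instance.*

Taking $j=1$ and $\varepsilon=2/\sqrt T$ shows that ELIM has the optimal worst-case order among algorithms with regret at most $2$ when arm $1$ is best. The same guarantee at any other position forces linear worst-case regret.

For $\varepsilon\in(0,1]$, the *$\varepsilon$-quantile regret* is the regret against the arm with the $\lceil\varepsilon K\rceil$-th largest mean.

**Corollary 2 (A series test).** *Let $f:[1,\infty)\to[1,\infty)$ be nondecreasing. The following are equivalent, with implicit constants depending only on $f$.*

1. *$\sum_{m\ge1}1/(mf(m))<\infty$.*
2. *For all $K,T$, some algorithm has regret $O(\sqrt Tf(K+1-i))$ whenever $i$ is a best arm.*
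3. *For all $K,T$, some algorithm has $\varepsilon$-quantile regret $O(\sqrt Tf(1/\varepsilon))$ for all $\varepsilon$ at once.*

So growth of order $\ln m\,(\ln\ln m)^{1+\eta}$ is achievable for every $\eta>0$, and not for $\eta=0$.

### 4.2 The Number of Descents

Fix an algorithm with $R(t)\le\rho\sqrt t$ for all $t\le T$ on all Bernoulli instances, where $\rho\ge1$. The guarantee at an early time forces it to leave a bad arm. The evidence gathered by then is too weak for the guarantee at a much later time, so it has to come back.

**Lemma 9.** *Let $a\ge m\ge4$ be integers with $ma\le T$, and put $\delta=\sqrt{\ln m/(176a)}$. Consider a Bernoulli instance with $\mu^*=\frac12$, in which arm $i$ has gap $\delta$ and all lower arms have gap at least $\delta$. Let $G$ be the event that an arm above $i$ is played in $(a,2a]$ and an arm at most $i$ is played in $(2a,ma]$. Then $G$ does not depend on the rewards of arm $i$ after round $2a$, and*

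$$\Pr\{G\}\ge1-25\rho/\sqrt{\ln m}.$$

*Proof.* The complement of $G$ is $E_1\cup E_2$. Here $E_1$ says that $I_t\le i$ throughout $(a,2a]$, and $E_2$ says that $I_t>i$ throughout $(2a,ma]$. Both can be decided by running the algorithm until it first selects an arm at most $i$ after round $2a$. This uses no later reward of arm $i$.

The guarantee at time $2a$ gives

$$\Pr\{E_1\}\le\frac{\rho\sqrt{2a}}{a\delta}\le\frac{19\rho}{\sqrt{\ln m}}.$$

Now raise $\mu_i$ to $\frac12+\delta$. In the new instance, the guarantee at time $ma$ gives

$$\Pr{}'\{E_2\}\le\frac{\rho\sqrt{ma}}{(m-2)a\delta}\le\frac{27\rho}{\sqrt{m\ln m}}.$$

Apply (4) with $n=2a$, noting that $e^{44a\delta^2}=m^{1/4}$. Using $\rho\ge1$ and $\sqrt m\ge\ln m$, we get $\Pr\{E_2\}^2\le m^{1/4}\Pr'\{E_2\}\le27\rho^2/\ln m$. Hence $\Pr\{E_2\}\le6\rho/\sqrt{\ln m}$. $\square$

**Theorem 4 (Lower bound with few descents).** *For $K\ge2$, $T\ge\ln K$ and $M\ge0$, we have $\rho(K,M,T)\gtrsim\sqrt{\ln(K+\Lambda)}+\theta\sqrt\Lambda$.*

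*Proof.* Take an algorithm with at most $M$ expected descents and $R(t)\le\rho\sqrt t$ for $t\le T$. Corollary 1 with $\varepsilon=\sqrt T$ gives $\rho\gtrsim\sqrt{\ln K}$. So we may assume $\rho\ge1$ at the loss of a constant factor. The event $G$ implies a descent inside the window $(a,ma]$, and the windows for $a=m,m^2,\dots$ are disjoint. We use this twice.

*The term $\theta\sqrt\Lambda$.* Assume $\theta>0$. Put $L=\min(K-1,\lfloor2M\rfloor+1)$ and $m=\lfloor T^{1/(L+1)}\rfloor$. Then $1-M/L\ge\theta/2$ and $\ln(m+1)\ge\Lambda/2$. If $m<4$, then $\Lambda\lesssim1$ and the bound is immediate. Otherwise $\ln m\ge\Lambda/4$.

Give arm $i\le L$ the mean $\frac12-\sqrt{\ln m/(176m^i)}$, and all other arms the mean $\frac12$. Lemma 9 applies to this single instance for each $i\le L$, with $a=m^i$. Hence

$$M\ge L\big(1-25\rho/\sqrt{\ln m}\big),$$

which gives $\rho\ge\theta\sqrt\Lambda/100$.

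*The term $\sqrt{\ln(K+\Lambda)}$.* Now put $m=\lceil e^{2500\rho^2}\rceil$. Let $a=m^k$ with $k\ge1$ and $ma\le T$, and let $\delta$ be as in Lemma 9. If arm $1$ has mean $\frac12-\delta$ and all others have mean $\frac12$, then Lemma 9 gives $\Pr\{G\}\ge\frac12$.

By (4), $G$ has probability at least $\frac14m^{-1/4}\ge1/(4m)$ in the instance where all means are $\frac12$. That instance is the same for every $k$, and there are at least $\ln T/\ln m-2$ windows. Thus

$$M\ge\frac{\ln T/\ln m-2}{4m}.$$

It follows that $\Lambda\le4m^2$, and so $\ln(K+\Lambda)\lesssim\ln K+\rho^2\lesssim\rho^2$. $\square$

## 5 Conclusion and Further Work

The factor $\ln T$ in the regret of ELIM is necessary for constant regret when arm $1$ is best. It is also necessary for a guarantee at all times without descents. Formulas (1) and (2) give, up to universal constants, what is gained by relaxing either requirement.

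We have not optimized the constants. Our hard instances need not arise from auctions, and the additional structure of auction revenues may permit better trade-offs. It would also be interesting to combine (1) and (2) in one characterization, and to extend (2) to partially ordered arms.

## Supplementary Material

### A Proofs Deferred from Section 3

*Proof of Lemma 1.* Suppose $|\hat g_i(n)-g_i|>r_y(n)$ for some $i$ and some $n\in[N,2N)$, where $N$ is a power of $2$. Since $r_y$ decreases, one of at most $K^2$ running averages deviates by more than $r_y(2N)/2$ at a sample size of at least $N$. By (3) this has probability at most $2K^2e^{-y}\min(1,2N/n_0)$.

Over the powers of two with $N\le n_0e^H$, these minima sum to at most $4+H/\ln2\le2(H+2)$. So $\Pr\{Y>y\}\le4K^2(H+2)e^{-y}\le Q^3e^{-y}$. The bounds on expectations follow by integrating the tail. $\square$

*Proof of Lemma 3.* For $q\ge0$, consider the times $t\in(2^{-q-1}T,2^{-q}T]$. On this block $w_t\ge2^{3q/4}$. By (3), $\max_t|\xi_i(t)|$ exceeds $v$ there with probability at most $2\exp(-2^{-q}v^2)$. With $v_q=2^{q/4}a$, the block contributes at most

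$$\int_{2^{3q/4}a}^\infty2e^{-2^{-q}v^2}\,dv\le a^{-2}v_qe^{-v_q^2}\le a^{-2}e^{-a^2/2}\min(v_q,1/v_q).$$

The $v_q$ form a geometric sequence, so the minima have a sum bounded by a universal constant. $\square$

### B Proofs Deferred from Section 4

*Proof of Corollary 1.* Let $y\sqrt T$ be the worst-case regret. We may assume $256y<\sqrt T$. Apply Theorem 3 with $b_j=\min(\varepsilon,y)$ and $b_i=y$ otherwise. Inequality (2) at arm $K$ gives $y^2\gtrsim\ln K$. At arm $j$ it gives $\varepsilon y\gtrsim\ln j$ and $256\varepsilon\ge e^{-(256y)^2}$. Together these imply $y\gtrsim x$.

For the converse take $b_j=\varepsilon$ and $b_i=4x$ otherwise. We use $\sum_{r<n}1/r\le2\ln n$. At arm $j$, each of the two terms of (2) is at most $\varepsilon/2$. At any other arm, their sum is at most $2+x/2\le4x$. So $b$ is admissible and Theorem 2 applies. $\square$

*Proof of Corollary 2.*

*1 implies 2.* Let $\sigma$ be the sum of the series. Monotonicity gives $f(m)\ge\ln(m+1)/\sigma$. Assign the budgets $Cf(1),\dots,Cf(K)$ to the arms in any order. The first term of (2) is at most $\sum_m(m+1)^{-C^2/\sigma}$. By rearrangement, the second is at most $\sigma/C$. So every such assignment is admissible once $C$ is large in terms of $\sigma$, and Theorem 2 applies.

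*1 implies 3.* The function $h(m)=\min(f(\sqrt m),\sqrt m)$ also satisfies condition 1. Assign the budgets $Ch(1),\dots,Ch(K)$ in uniformly random order. Let $N$ be the first rank given to one of the $\lceil\varepsilon K\rceil$ best arms. Then

$$\mathbb EN=\frac{K+1}{\lceil\varepsilon K\rceil+1}\le\frac1\varepsilon,\qquad h(N)\le f(1/\varepsilon)+\varepsilon N.$$

Theorem 2 bounds the regret against the arm of rank $N$. So the quantile regret is $O(\sqrt T\,\mathbb Eh(N))=O(\sqrt Tf(1/\varepsilon))$.

*2 implies 1.* For each $K$, choose $T$ so large that all arms are relevant in Theorem 3. Inequality (2) at arm $K$ then bounds $\sum_{r<K}1/(rf(r+1))$ independently of $K$.

*3 implies 1.* Given a $K$-armed instance, replace arm $K+1-m$ by $\lceil K^2/m^2\rceil$ adjacent copies with identical rewards. The enlarged instance can be simulated from the original feedback. It has at most $3K^2$ arms, so the copies of arm $K+1-m$ form a fraction at least $1/(3m^2)$ of them.

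Condition 2 therefore holds for the function $m\mapsto f(3m^2)$, and so $\sum_m1/(mf(3m^2))<\infty$. Grouping the integers into the blocks $[3m^2,3(m+1)^2)$ gives condition 1 for $f$. $\square$
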